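# Optimal Complexity of Making the Gradient Small in Convex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A small gradient is the usual stopping criterion for empirical risk minimization, because it can be checked. For a single smooth convex function, the cost of reaching it is known up to a constant factor. For an average of $n$ functions, the known upper and lower bounds differ by a logarithmic factor. We close this gap. If the components are convex and $L$-smooth and the initial suboptimality is at most $\Delta$, then $\Theta(n+\sqrt{nL\Delta}/\epsilon)$ component gradients are necessary and sufficient to reach gradient norm $\epsilon$. If only the sum is convex and the components are $L$-average smooth, the answer is $\Theta(n+n^{3/4}\sqrt{L\Delta}/\epsilon)$. We also obtain matching bounds under strong convexity. The lower bounds hold for all randomized algorithms. The upper bounds come from a recursive regularization method whose later stages compute no full gradient and instead absorb their estimation error into the objective.

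## 1 INTRODUCTION

Training a model on $n$ examples typically amounts to minimizing

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

An algorithm accesses (1) through an Incremental First-order Oracle (IFO), which returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. We study convex $F$ and ask for a point $\hat x$ with

$$\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2. \tag{2}$$

The *complexity* of a class of problems is the least $T$ such that some randomized algorithm achieves (2) with at most $T$ queries, on every instance and in every dimension. Our main assumption on the starting point is $F(x_0)-\inf F\le\Delta$. We also consider the assumption $\|x_0-x^*\|\le R$ for a minimizer $x^*$.

For $n=1$, Nesterov (2012) showed that regularization followed by an accelerated method is optimal up to a logarithm. The method OGM-G of Kim and Fessler (2021) removed the logarithm. It uses $O(\sqrt{L\Delta}/\epsilon)$ gradients, which matches the lower bound of Carmon et al. (2021). Lan et al. (2023) obtained optimal rates in another way, by refining the recursive regularization of Allen-Zhu (2018a). With stochastic gradients of bounded variance the logarithm cannot be removed (Foster et al., 2019). Finite sums lie between these two models, and to our knowledge it has been open which behavior they follow.

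### 1.1 Two Cases to Study

Throughout, $F$ is $\mu$-strongly convex for some $\mu\ge0$, where $\mu=0$ means convex. In this subsection, $K=L\Delta/\epsilon^2$.

**Case (1):** Every $f_i$ is convex and $L$-smooth. Applying Katyusha (Allen-Zhu, 2017) to a regularized objective takes $O((n+\sqrt{nK})\log K)$ queries. For $K\ll n$, the rates of Hannah et al. (2018) and Song et al. (2020) reduce this to $O(n+n\log K/\log(n/K))$. The closest work is that of Zhou et al. (2022). They design methods specifically for small gradients of convex finite sums, and come within logarithmic factors of the bound $\Omega(n+\sqrt{nK})$ derived from Woodworth and Srebro (2016).

**Case (2):** The family $\{f_i\}$ is $L$-average smooth, and its members may be nonconvex. Regularized KatyushaX (Allen-Zhu, 2018b; see Zhou and Gu, 2019, for average smoothness) takes $O((n+n^{3/4}\sqrt K)\log K)$ queries. SPIDER (Fang et al., 2018) takes $O(n+\sqrt nK)$ queries. The latter is optimal when $F$ may be nonconvex, even under individual smoothness (Peng et al., 2026).

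In both cases, when $\mu>0$ the usual approach is to reduce the suboptimality to $\epsilon^2/(2L)$. Lower bounds for function values only force suboptimality $\epsilon^2/(2\mu)$. This leaves a gap of up to a factor $\log(L/\mu)$.

**Table 1:** IFO queries needed for (2) when $\mu=0$.

| | Case (1) | Case (2) |
|---|---|---|
| Regularized Katyusha or KatyushaX | $O((n+\sqrt{nK})\log K)$ | $O((n+n^{3/4}\sqrt K)\log K)$ |
| SPIDER | $O(n+\sqrt nK)$ | $O(n+\sqrt nK)$ |
| Theorem 3.2 | $\Theta(n+\sqrt{nK})$ | $\Theta(n+n^{3/4}\sqrt K)$ |

### 1.2 Our Contributions

- We give one algorithm that attains both bounds in the last row of Table 1. It also allows constraints and nonsmooth regularizers.
- Under the initial gap condition, we determine the complexity up to universal constants, jointly in $n,L,\mu,\Delta$ and $\epsilon$. The lower bounds assume neither a linear span condition nor a fixed sampling distribution.
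- Under the initial distance condition, we obtain matching bounds in Case (2). In Case (1), our explicit bounds differ by an additive $O(n\log\log n)$. For $\mu=0$ we show that small gradients and small function values have the same complexity up to constants, so this term is the one already present for function values.

## 2 PRELIMINARIES

Norms are Euclidean. We write $p\in\{1,2\}$ for the number of the case and put

$$N=n^{1/p}.$$

**Definition 2.1.** A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. The family $\{f_i\}$ is $L$-average smooth if, for all $x,y$,

$$S(x,y):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .$$

In both cases $F$ is $L$-smooth. Let $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle\ge0$. In Case (1), the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), averaged over $i$, gives

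$$S(x,y)\le2L\,D(x,y). \tag{3}$$

Our algorithm applies to $F+\psi$, where $\psi$ is a known proper closed convex function. Stationarity is then measured by

$$\operatorname{res}(x)=\operatorname{dist}\big(0,\nabla F(x)+\partial\psi(x)\big),$$

which equals $\|\nabla F(x)\|$ when $\psi=0$. The algorithm works with auxiliary objectives of the following form.

**Definition 2.2.** A *$\lambda$-model* is a function $H=F+\langle\zeta,\cdot\rangle+\phi$, where $\phi$ is known, proper, closed and $\lambda$-strongly convex. The *tilt* $\zeta\in\mathbb R^d$ need not be known. We write $x_H$ for a minimizer and $\operatorname{gap}_H(x)=H(x)-H(x_H)$.

## 3 MAIN RESULTS

We begin with the guarantee of the algorithm.

**Theorem 3.1.** Let $0<\lambda\le L$, $\chi=L/(N\lambda)$ and $x_0\in\operatorname{dom}\psi$. In Case $(p)$, there is an algorithm that makes at most

$$n+O\big(n\min\{\chi^p,\sqrt\chi\}\big)$$

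IFO queries and returns $\hat x$ with

$$\mathbb E\operatorname{res}(\hat x)^2\le\lambda\big[(F+\psi)(x_0)-\inf(F+\psi)\big].$$

The algorithm does not need to know the quantity in brackets.

Thus $O(t)$ passes over the data, for $t\ge1$, give $\mathbb E\|\nabla F(\hat x)\|^2\le L\Delta/(Nt^2)$. This is the rate of OGM-G divided by $N$.

In the remaining statements $\psi=0$. Define

$$\Phi(\nu,A)=n+\frac{n\log A}{\log\big(1+\sqrt{N\nu/L}\big)} .$$

**Theorem 3.2.** Let $n\ge2$, $0\le\mu\le L/8$ and $0<\epsilon^2\le L\Delta/512$. Put $\nu=\max\{\mu,\epsilon^2/\Delta\}$. In both cases, the complexity under $F(x_0)-\inf F\le\Delta$ is

$$\Theta\big(\Phi(\nu,\,2\nu\Delta/\epsilon^2)\big).$$

In particular, if $\mu\le\epsilon^2/\Delta$, it is $\Theta(n+\sqrt{nL\Delta}/\epsilon)$ in Case (1) and $\Theta(n+n^{3/4}\sqrt{L\Delta}/\epsilon)$ in Case (2).

For strongly convex problems, the logarithm in the numerator involves $\mu\Delta/\epsilon^2$ in place of $L\Delta/\epsilon^2$. For example, one may take $\Delta=\|\nabla F(x_0)\|^2/(2\mu)$. Then $O(n+\sqrt{nL/\mu})$ queries halve the gradient norm in Case (1), in the sense of (2).

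Next we turn to the initial distance condition.

**Theorem 3.3.** Let $n\ge2$ and assume $\|x_0-x^*\|\le R$.

(a) Let $0\le\mu\le L/8$ and $0<\epsilon\le LR/64$. Put $\nu=\max\{\mu,\epsilon/R\}$ and $\Phi_R=\Phi(\nu,2\nu R/\epsilon)$. In Case (2) the complexity is $\Theta(\Phi_R)$. In Case (1) it is $\Omega(\Phi_R)$ and $O(\Phi_R+n\log\log(n+2))$.

(b) Let $\mu=0$ and $K\ge1024$. Let $G(K)$ be the complexity for $\epsilon=LR/K$, and let $V(K)$ be the complexity of achieving $\mathbb EF(\hat x)-F(x^*)\le LR^2/K$. In both cases,

$$V(K/2)\le G(K)=O(V(K)).$$

For $\mu=0$, part (a) gives $\Theta(\sqrt{nLR/\epsilon})$ in Case (1) once $LR/\epsilon\ge n(\log\log(n+2))^2$. We do not decide here whether the iterated logarithm is needed below that threshold.

**Remark 1 (one pass).** Theorem 3.1 with $\lambda=\epsilon^2/\Delta$ uses $n+O((L\Delta/\epsilon^2)^p)$ queries. The leading constant is optimal. To see this, take $d=1$, $x_0=0$ and

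$$f_i(x)=\tfrac L2x^2-\sigma n\sqrt{2L\Delta}\,\mathbf 1[i=i^*]\,x,$$

with a uniform index $i^*$ and a uniform sign $\sigma$. An algorithm with $T$ queries misses $i^*$ with probability at least $1-T/n$. Its conditional mean squared gradient is then at least $2L\Delta$. So the complexity is $(1+o(1))n$ whenever $1\ll L\Delta/\epsilon^2\ll N$.

**Remark 2 (unknown $\Delta$).** Run the algorithm from $x_0$ with $\lambda=4^{-j}L/N$ for $j=0,1,\dots$, and stop when a full gradient confirms $\|\nabla F(\hat x)\|\le\epsilon$. Trial $j$ costs $O(2^jn)$. Once $\lambda\le\epsilon^2/(4\Delta)$, each trial fails with probability at most $1/4$. The expected total cost therefore matches the last row of Table 1.

## 4 PROOFS OF MAIN RESULTS

The lemmas stated in this section are proved in the Appendix.

### 4.1 Proof of Theorem 3.1

Recursive regularization (Allen-Zhu, 2018a; Lan et al., 2023) solves logarithmically many subproblems with geometrically decreasing condition numbers. For a finite sum, the cost of a standard variance-reduced solver stops decreasing at $n$, because each subproblem needs a full gradient.

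From that point on, we update the anchor gradient by sampled differences, as in SARAH (Nguyen et al., 2017), with geometrically decreasing batch sizes. The accumulated error eventually exceeds the accuracy required of the subproblems. However, an inexact gradient of $F$ is an exact gradient of a tilted function $F+\langle\zeta,\cdot\rangle$. We let all later stages solve the tilted problem. The tilt adds only $\|\zeta\|$ to the final residual.

**Lemma 1.** Let $H$ be a $\lambda$-model with $\lambda>0$, and let $x,y\in\operatorname{dom}\phi$.

(a) $\|x-x_H\|^2\le2\operatorname{gap}_H(x)/\lambda$.

(b) $S(x,y)\le4\lambda(L/\lambda)^p\,(\operatorname{gap}_H(x)+\operatorname{gap}_H(y))$.

(c) Let $c\ge0$, let $e$ be a random vector with mean zero, and let $H'=H+\langle e,\cdot\rangle+\frac c2\|\cdot-x\|^2$. Then

$$\mathbb E\operatorname{gap}_{H'}(x)\le\operatorname{gap}_H(x)+\frac{\mathbb E\|e\|^2}{2\lambda}.$$

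**One epoch.** The following routine is a variant of the inner loops of Katyusha, KatyushaX and MiG (Zhou et al., 2018), arranged to cover both cases. Its inputs are a pair $(x,v)$ with $x\in\operatorname{dom}\phi$, a weight $\theta$ and a length $m$.

The *anchor* is $w=x$ in Case (1) and $w=(1-\theta)x+\theta v$ in Case (2). The routine is given the vector $g=\nabla F(w)+\zeta$. Set $\alpha=4L\theta/m^{1/p}$ and $u_0=v$. For $l=0,\dots,m-1$, draw a fresh uniform index $i$ and compute

$$y_l=(1-\theta)x+\theta u_l,\qquad G_l=g+\nabla f_i(y_l)-\nabla f_i(w),$$

$$u_{l+1}=\arg\min_u\Big\{\langle G_l,u\rangle+\phi(u)+\frac\alpha2\|u-v\|^2+\frac{\alpha m}2\|u-u_l\|^2\Big\}.$$

With $\bar u=\frac1m\sum_{l=1}^mu_l$, return

$$x^+=(1-\theta)x+\theta\bar u,\qquad v^+=(\bar u+u_m)/2.$$

This takes $2m$ queries and does not require knowing $\zeta$.

**Lemma 2.** Let $H$ be a $\lambda$-model with $\lambda\ge0$ and a minimizer $x_H$. Let $0<\theta\le1/2$ in Case (1), or $0<\theta\le1$ in Case (2). Then

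$$\mathbb E\Big[\operatorname{gap}_H(x^+)+\frac{4L\theta^2}{m^{1/p}}\|v^+-x_H\|^2\Big]\le(1-\theta)\operatorname{gap}_H(x)+\frac{4L\theta^2}{m^{1/p}}\|v-x_H\|^2 .$$

**Lemma 3.** Suppose also that $\zeta=0$. Starting from $(x,v)$, run $M\ge1$ consecutive epochs with $m=n$, exact anchor gradients, and weights $\theta_k=2/(k+4)$ for $k=0,\dots,M-1$. This takes $3nM$ queries, and the final point $x'$ satisfies

$$\mathbb E\operatorname{gap}_H(x')\le\frac{8\operatorname{gap}_H(x)+16(L/N)\|v-x_H\|^2}{(M+3)^2}.$$

**The algorithm.** Let $\lambda_j=10^{-4}\lambda\,(4/3)^j$ for $j\ge0$, and let $J$ be the first index with $\lambda_J\ge L$. Initialize

$$\phi_0=\psi+\frac{\lambda_0}2\|\cdot-x_0\|^2,\qquad g_0=\nabla F(x_0).$$

Stage $j$ works on the $\lambda_j$-model

$$H_j=F+\langle\zeta_j,\cdot\rangle+\phi_j,\qquad\zeta_j:=g_j-\nabla F(x_j).$$

For $j=0,\dots,J-1$, do the following.

1. If $\lambda_j<L/N$, run an *exact stage*. Obtain $x_{j+1}$ by the procedure of Lemma 3 from $(x_j,x_j)$, with $M_j=\lceil9\sqrt{L/(N\lambda_j)}\,\rceil$. Set $g_{j+1}=\nabla F(x_{j+1})$.

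2. Otherwise run a *sampled stage*, with $m_j=\lceil(60L/\lambda_j)^p\rceil$. Obtain $x_{j+1}$ by one epoch from $(x_j,x_j)$ with $\theta=1/2$, $m=m_j$ and $g=g_j$. Draw fresh independent uniform indices $i_1,\dots,i_{m_j}$ and set
$$g_{j+1}=g_j+\frac1{m_j}\sum_{l=1}^{m_j}\big(\nabla f_{i_l}(x_{j+1})-\nabla f_{i_l}(x_j)\big).$$

3. After either kind of stage, set $\phi_{j+1}=\phi_j+\frac{\lambda_{j+1}-\lambda_j}2\|\cdot-x_{j+1}\|^2$.

The output is

$$\hat x=x_{J+1}=\arg\min_u\Big\{\langle g_J,u\rangle+\phi_J(u)+\frac L2\|u-x_J\|^2\Big\}. \tag{4}$$

All exact stages precede all sampled stages, so $\zeta_j=0$ in every exact stage. In a sampled stage the anchor is $x_j$ in both cases, so $g_j$ is the input that the epoch requires. Every minimization above is a proximal step for $\psi$.

**Contraction.** Put

$$\delta_j=\mathbb E\operatorname{gap}_{H_j}(x_j),\qquad\delta_j^+=\mathbb E\operatorname{gap}_{H_j}(x_{j+1}),\qquad e_j=\zeta_{j+1}-\zeta_j.$$

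We claim that, for $j<J$,

$$\delta_j^+\le\tfrac8{15}\delta_j,\qquad\mathbb E\|e_j\|^2\le\tfrac2{15}\lambda_j\delta_j. \tag{5}$$

We apply the lemmas conditionally on the past. In an exact stage, $e_j=0$. With $\chi_j=L/(N\lambda_j)>1$, Lemmas 3 and 1(a) give

$$\delta_j^+\le\frac{8+32\chi_j}{81\chi_j}\,\delta_j\le\tfrac8{15}\delta_j.$$

In a sampled stage, $L/m_j^{1/p}\le\lambda_j/60$. Lemmas 2 and 1(a) then give $\delta_j^+\le(\frac12+\frac1{30})\delta_j$. Given the history up to $x_{j+1}$, the vector $e_j$ has mean zero and second moment at most $S(x_{j+1},x_j)/m_j$. By Lemma 1(b),

$$\mathbb E\|e_j\|^2\le\frac{4\lambda_j}{60^p}(\delta_j+\delta_j^+)\le\tfrac2{15}\lambda_j\delta_j .$$

This proves (5).

Lemma 1(c) at the point $x_{j+1}$ now gives $\delta_{j+1}\le\frac35\delta_j$. Let $\Delta_0=(F+\psi)(x_0)-\inf(F+\psi)$. Since $\delta_0\le\Delta_0$,

$$\lambda_j\delta_j\le(4/5)^j\lambda_0\Delta_0\qquad(0\le j\le J). \tag{6}$$

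Step (4) is an exact proximal gradient step on $H_J$, so $\delta_J^+\le\delta_J$. By Lemma 1(a), for every $j\le J$,

$$\lambda_j^2\,\mathbb E\|x_{j+1}-x_j\|^2\le4\lambda_j(\delta_j+\delta_j^+)\le8\lambda_j\delta_j. \tag{7}$$

**The residual.** Put $\lambda_{-1}=0$. The optimality condition for (4) is

$$-g_J-L(\hat x-x_J)-\sum_{j=0}^J(\lambda_j-\lambda_{j-1})(\hat x-x_j)\in\partial\psi(\hat x).$$

Summation by parts shows that the sum equals $\sum_{j=0}^J\lambda_j(x_{j+1}-x_j)$. Also, $g_J=\nabla F(x_J)+\sum_{j<J}e_j$. Adding $\nabla F(\hat x)$, and using smoothness and $L\le\lambda_J$, we get

$$\operatorname{res}(\hat x)\le\sum_{j<J}\|e_j\|+3\sum_{j\le J}\lambda_j\|x_{j+1}-x_j\|.$$

Minkowski's inequality and (5)–(7) yield

$$\sqrt{\mathbb E\operatorname{res}(\hat x)^2}\le\frac{\sqrt{2/15}+3\sqrt8}{1-\sqrt{4/5}}\sqrt{\lambda_0\Delta_0}\le100\sqrt{\lambda_0\Delta_0}=\sqrt{\lambda\Delta_0}.$$

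**The number of queries.** Let $\chi_0=L/(N\lambda_0)=10^4\chi$. Initialization costs $n$.

An exact stage costs $(3M_j+1)n=O(n\sqrt{\chi_j})$. These stages occur only if $\chi_0>1$, and their costs sum to $O(n\sqrt{\chi_0})$.

A sampled stage costs $4m_j=O((L/\lambda_j)^p)$. These bounds decrease geometrically, and the first sampled stage has $L/\lambda_j\le N\min\{1,\chi_0\}$. Since $N^p=n$, their sum is $O(n\min\{1,\chi_0^p\})$. Adding the three contributions proves the theorem. ∎

### 4.2 Proof of Theorem 3.2

Put $s=\sqrt{N\nu/L}$.

**Upper bound.** Suppose first that $\nu=\epsilon^2/\Delta$. Theorem 3.1 with $\lambda=\nu$ achieves (2) at cost $O(n+n/s)=O(\Phi(\nu,2))$.

Otherwise $\nu=\mu>0$. Run the algorithm repeatedly with $\lambda=\mu/(1+s^2)$, starting each run from the previous output. One run costs $O(n+n/s)$. Since $F(x)-\min F\le\|\nabla F(x)\|^2/(2\mu)$, after $r$ runs we have

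$$\mathbb E\|\nabla F(\hat x)\|^2\le2\mu\Delta\,(2+2s^2)^{-r}.$$

Take $r=\lceil\log(2\mu\Delta/\epsilon^2)/\log(2+2s^2)\rceil$. For $s\le1$, the total cost is $O((n/s)\log(2\mu\Delta/\epsilon^2))$. For $s>1$, it is $O(n+n\log(2\mu\Delta/\epsilon^2)/\log(1+s))$. Both are $O(\Phi(\mu,2\mu\Delta/\epsilon^2))$.

This argument needs only $\nu\le L$. It remains valid for a random starting point whose expected gap is at most $\Delta$.

**Lower bound.** We combine several known devices.

- We use a finite chain with an exactly geometric minimizer and bound the distance to that minimizer, as in Lan and Zhou (2018) and Zhang et al. (2020).
- We distribute the links of one chain among the components, as in Xie et al. (2019).
- We weaken the first link to control the initial gap, as in Carmon et al. (2021).
- We hide the links by dead zones and a random rotation, as in Woodworth and Srebro (2016). Our dead zones widen with $\|x\|$, so that unbounded queries are allowed.

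Take $x_0=0$ and fix an algorithm with at most $T$ queries. For a parameter $0<\lambda\le L/4$, define $\omega$, $t$ and $q\in(0,1)$ by

$$\omega=\frac L{8N},\qquad t=\Big\lfloor\frac{100T}n\Big\rfloor,\qquad\frac{(1-q)^2}q=\frac\lambda\omega.$$

Choose $k\ge T+2$ with $q^{2k}\le q^{2t}/2$. For orthonormal vectors $b_1,\dots,b_k$, write $z_j=\langle b_j,x\rangle$ and set

$$\ell_1=\sqrt{1-q}\,(1-z_1),\qquad\ell_j=z_{j-1}-z_j\quad(2\le j\le k),\qquad\ell_{k+1}=\sqrt{1-q}\,z_k .$$

Let

$$Q(x)=\frac\lambda2\|x\|^2+\frac\omega2\sum_{j=1}^{k+1}\ell_j(x)^2,\qquad B=\frac q{(1+q)\sqrt{1-q^2}}.$$

**Lemma 4.** The minimizer of $Q$ is $x_Q=\frac1{1+q}\sum_{j=1}^kq^jb_j$. It satisfies $\|x_Q\|\le B$, $\;Q(0)-Q(x_Q)\le2\lambda B^2$, and

$$\sum_{j>t}\langle b_j,x_Q\rangle^2\ge B^2q^{2t}/2.$$

For $0<\gamma\le1$ and indices $i_1,\dots,i_{k+1}$, define

$$\rho(x)=\sqrt{1+\|x\|^2},\qquad h_j=\tfrac12\big(|\ell_j|-\gamma\rho\big)_+^2,\qquad f_i(x)=\frac\lambda2\|x\|^2+n\omega\sum_{j:\,i_j=i}h_j(x).$$

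**Lemma 5.** For all sufficiently small $\gamma$, these functions form an instance of Case $(p)$ in which every $f_i$ is $\lambda/2$-strongly convex. Moreover, as $\gamma\to0$,

$$\|x^*-x_Q\|=o(1),\qquad F(0)-F(x^*)\le2\lambda B^2+o(1).$$

All these statements are uniform in $d$, the vectors $b_j$ and the indices $i_j$.

**Lemma 6.** For every $\gamma>0$, there are $d$, $(b_j)$ and $(i_j)$ such that, with probability at least $3/4$, the output of the algorithm satisfies $|\langle b_j,\hat x\rangle|\le\gamma\|\hat x\|/2$ for all $j>t$.

For small $\gamma$, Lemmas 4 and 5 give

$$\|x^*\|\le2B,\qquad F(0)-F(x^*)\le3\lambda B^2. \tag{8}$$

Consider the event of Lemma 6. If $\|\hat x\|\ge3B$, then $\|\hat x-x^*\|\ge B$. Otherwise, projecting onto the span of $b_{t+1},\dots,b_k$ gives

$$\|\hat x-x^*\|\ge\frac{Bq^t}{\sqrt2}-\frac32\gamma B\sqrt k-\|x^*-x_Q\|\ge\frac{Bq^t}2$$

for small $\gamma$. Since $F$ is $\lambda/2$-strongly convex, it follows that

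$$\mathbb E\|\nabla F(\hat x)\|^2\ge\tfrac3{64}\lambda^2B^2q^{2t},\qquad\mathbb EF(\hat x)-F(x^*)\ge\tfrac3{64}\lambda B^2q^{2t}. \tag{9}$$

The rescaling $f_i(x)\mapsto c^2f_i(x/c)$ preserves smoothness and strong convexity. Hence, for every algorithm and every prescribed $B>0$, some instance satisfies (8) and (9). Finally, $q^{-1/2}-q^{1/2}=\sqrt{\lambda/\omega}$ implies

$$\log(1/q)\le2\log\big(1+\sqrt{8N\lambda/L}\big). \tag{10}$$

Now take $\lambda=\max\{2\mu,128\epsilon^2/\Delta\}\le L/4$ and $B^2=\Delta/(3\lambda)$. By (8) the instance is admissible. Let $A=\lambda\Delta/(64\epsilon^2)\ge2$. By (9), achieving (2) requires $q^{2t}\le1/A$. Therefore

$$\frac{100T}n\ge t\ge\max\Big\{1,\frac{\log A}{2\log(1/q)}\Big\}. \tag{11}$$

We have $2\nu\le\lambda\le128\nu$. The first inequality gives $2\nu\Delta/\epsilon^2\le64A\le A^7$. The second, together with (10), gives $\log(1/q)\le2\log(1+32s)\le64\log(1+s)$. Thus $T=\Omega(\Phi(\nu,2\nu\Delta/\epsilon^2))$. ∎

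### 4.3 Proof of Theorem 3.3

**Part (a).** For the lower bound, use (8) and (9) with $B=R/2$ and $\lambda=\max\{2\mu,16\epsilon/R\}\le L/4$. Then (11) holds with $A=3\lambda^2R^2/(256\epsilon^2)\ge3$. We have $2\nu R/\epsilon\le16\sqrt{A/3}\le A^3$ and $\lambda\le16\nu$. Together with (10), this gives $T=\Omega(\Phi_R)$.

For the upper bound, we first reach an expected gap of at most $\nu R^2$.

In Case (2), run one epoch on $H=F$ from $(x_0,x_0)$ with $\theta=1$ and $m=n$. Then apply the procedure of Lemma 3 to the resulting pair. By Lemmas 2 and 3, the expected gap is at most $32LR^2/(N(M+3)^2)$. So $O(n+n\sqrt{L/(N\nu)})=O(\Phi_R)$ queries suffice.

In Case (1), we use the guarantee of VRADA (Song et al., 2020). For convex $L$-smooth components and $\|x_0-x^*\|\le R$, it reaches expected gap $\delta$ in $O(n\log\log(n+2)+\sqrt{nLR^2/\delta})$ queries. We take $\delta=\nu R^2$.

Now apply the upper bound of Section 4.2 with $\Delta=\nu R^2$. Here $\max\{\mu,\epsilon^2/\Delta\}=\nu$, so the additional cost is $O(\Phi(\nu,2\nu^2R^2/\epsilon^2))=O(\Phi_R)$.

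**Part (b).** By rescaling, $G$ and $V$ do not depend on $L$ or $R$.

Add $\frac\lambda2\|x-x_0\|^2$ to every component, with $\lambda=2L/K$. The new average $F_\lambda$ is an instance with parameters $2L$ and $R$. So $G(K)$ queries give $\mathbb E\|\nabla F_\lambda(\hat x)\|^2\le\lambda^2R^2$. By strong convexity,

$$\mathbb EF(\hat x)\le\min F_\lambda+\lambda R^2/2\le F(x^*)+\lambda R^2 .$$

Hence $V(K/2)\le G(K)$.

Conversely, follow an optimal function-value algorithm by Theorem 3.1 with $\lambda=L/K$. This shows

$$G(K)\le V(K)+O\big(n+n\sqrt{K/N}\big).$$

To absorb the last term, apply the second inequality of (9) with $B=R/2$ and $\lambda=256L/K$. A function-value algorithm must have $q^{2t}\le1/3$. By (10) and (11), $V(K)=\Omega(n+n\sqrt{K/N})$. ∎

## 5 CONCLUSION

Under a bound on the initial gap, we have determined the IFO complexity of making the gradient of a convex or strongly convex finite sum small, for convex smooth components and for average smooth components. The extra logarithm in earlier upper bounds is unnecessary, in contrast to the bounded-variance stochastic model. Under a bound on the initial distance, one additive $n\log\log n$ term separates our explicit bounds in Case (1), and it comes from function-value minimization. Our constants are not optimized. A single-loop method with the same guarantee would be of practical interest.

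## References

- Z. Allen-Zhu (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Z. Allen-Zhu (2018a). How to make the gradients small stochastically. *NeurIPS*.
- Z. Allen-Zhu (2018b). Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2021). Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*.
- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- R. Hannah, Y. Liu, D. O'Connor, W. Yin (2018). Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*.
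- D. Kim, J. Fessler (2021). Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*.
- G. Lan, Y. Ouyang, Z. Zhang (2023). Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv preprint.
- G. Lan, Y. Zhou (2018). An optimal randomized incremental gradient method. *Mathematical Programming*.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Y. Nesterov (2012). How to make the gradients small. *Optima* 88.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Y. Peng, Z. Tang, W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
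- C. Song, Y. Jiang, Y. Ma (2020). Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*.
- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- G. Xie, L. Luo, Z. Zhang (2019). A general analysis framework of lower complexity bounds for finite-sum optimization. arXiv:1908.08394.
- M. Zhang, Y. Shu, K. He (2020). Tight lower complexity bounds for strongly convex finite-sum optimization. arXiv:2010.08766.
- D. Zhou, Q. Gu (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.
- K. Zhou, F. Shang, J. Cheng (2018). A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*.
- K. Zhou, L. Tian, A. M.-C. So, J. Cheng (2022). Practical schemes for finding near-stationary points of convex finite-sums. *AISTATS*.

# Appendix

## A Proof of Lemmas in Section 4.1

### A.1 Proof of Lemma 1

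Part (a) follows from the $\lambda$-strong convexity of $H$.

For (b), start from $S(x,y)\le2S(x,x_H)+2S(y,x_H)$. In Case (2), apply average smoothness and (a). In Case (1), the inclusion $-\nabla F(x_H)-\zeta\in\partial\phi(x_H)$ gives $D(x,x_H)\le\operatorname{gap}_H(x)$, and likewise for $y$. Now apply (3).

For (c), note that for every $u$,

$$H'(u)\ge H(x_H)+\frac\lambda2\|u-x_H\|^2+\langle e,u\rangle\ge H(x_H)+\langle e,x_H\rangle-\frac{\|e\|^2}{2\lambda}.$$

Since $H'(x)=H(x)+\langle e,x\rangle$, we get

$$\operatorname{gap}_{H'}(x)\le\operatorname{gap}_H(x)+\langle e,x-x_H\rangle+\frac{\|e\|^2}{2\lambda}.$$

The middle term has mean zero. ∎

### A.2 Proof of Lemma 2

Adding $\langle\zeta,\cdot\rangle$ to every component changes neither $S$, nor $D$, nor the gradient differences used by the epoch. So we may assume $\zeta=0$. Write

$$u=x_H,\qquad\xi_l=G_l-\nabla F(y_l),\qquad d_l=u_{l+1}-u_l,$$

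and extend the definition of $y_l$ to $l=m$. Given the past, $\xi_l$ has mean zero and second moment at most $S(w,y_l)$.

Since $y_{l+1}=y_l+\theta d_l$, smoothness gives

$$\begin{aligned}F(y_{l+1})\le{}&F(y_l)+\theta\langle\nabla F(y_l),u-u_l\rangle+\theta\langle G_l,u_{l+1}-u\rangle\\&-\theta\langle\xi_l,u_l-u\rangle-\theta\langle\xi_l,d_l\rangle+\tfrac{L\theta^2}2\|d_l\|^2 .\end{aligned}$$

Since $\theta(u-u_l)=(1-\theta)(x-y_l)+\theta(u-y_l)$, convexity of $F$ gives

$$F(y_l)+\theta\langle\nabla F(y_l),u-u_l\rangle\le(1-\theta)\big(F(x)-D(x,y_l)\big)+\theta F(u).$$

The objective defining $u_{l+1}$ is $(\alpha+\alpha m)$-strongly convex, so

$$\begin{aligned}\langle G_l,u_{l+1}-u\rangle+\phi(u_{l+1})-\phi(u)\le{}&\tfrac\alpha2\big(\|v-u\|^2-\|u_{l+1}-u\|^2-\|u_{l+1}-v\|^2\big)\\&+\tfrac{\alpha m}2\big(\|u_l-u\|^2-\|u_{l+1}-u\|^2-\|d_l\|^2\big).\end{aligned}$$

Because $\alpha m\ge4L\theta$, Young's inequality gives

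$$-\langle\xi_l,d_l\rangle-\frac{\alpha m-L\theta}2\|d_l\|^2\le\frac{\|\xi_l\|^2}{\alpha m}.$$

Combine these four inequalities with $\phi(y_{l+1})\le(1-\theta)\phi(x)+\theta\phi(u_{l+1})$ and take expectations. The result is

$$\begin{aligned}\mathbb E\operatorname{gap}_H(y_{l+1})\le{}&(1-\theta)\operatorname{gap}_H(x)+\tfrac{\alpha\theta}2\,\mathbb E\big[\|v-u\|^2-\|u_{l+1}-u\|^2\big]\\&+\tfrac{\alpha\theta m}2\,\mathbb E\big[\|u_l-u\|^2-\|u_{l+1}-u\|^2\big]+\mathbb E\,r_l,\end{aligned}$$

where

$$r_l=\frac\theta{\alpha m}S(w,y_l)-(1-\theta)D(x,y_l)-\frac{\alpha\theta}2\|u_{l+1}-v\|^2 .$$

In Case (1), $w=x$ and $\theta/(\alpha m)=1/(4L)$. Then (3) and $\theta\le1/2$ give $r_l\le0$.

In Case (2), $y_l-w=\theta(u_l-v)$ and $\alpha^2m=16L^2\theta^2$. So the first term of $r_l$ is at most $\frac{\alpha\theta}{16}\|u_l-v\|^2$. Since $u_0=v$ and $D\ge0$, we obtain $\sum_lr_l\le0$.

Now average over $l$. The point $x^+$ is the average of $y_1,\dots,y_m$, so Jensen's inequality gives

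$$\mathbb E\operatorname{gap}_H(x^+)\le(1-\theta)\operatorname{gap}_H(x)+\alpha\theta\|v-u\|^2-\frac{\alpha\theta}2\,\mathbb E\big[\|\bar u-u\|^2+\|u_m-u\|^2\big].$$

The expression in brackets is at least $2\|v^+-u\|^2$, and $\alpha\theta=4L\theta^2/m^{1/p}$. ∎

### A.3 Proof of Lemma 3

Each epoch uses $n$ queries for the anchor gradient and $2n$ for its steps. Divide the inequality of Lemma 2 for epoch $k$ by $\theta_k^2$. The coefficient of both distance terms becomes $4L/N$. For $k\ge1$,

$$\frac{1-\theta_k}{\theta_k^2}=\frac{(k+2)(k+4)}4\le\frac{(k+3)^2}4=\frac1{\theta_{k-1}^2},$$

so the inequalities telescope. Since $(1-\theta_0)/\theta_0^2=2$, we obtain

$$\frac{(M+3)^2}4\,\mathbb E\operatorname{gap}_H(x')\le2\operatorname{gap}_H(x)+\frac{4L}N\|v-x_H\|^2 .$$

This is the claimed bound. ∎

## B Proof of Lemmas in Section 4.2

### B.1 Proof of Lemma 4

The minimizer lies in the span of the $b_j$. The stationarity equations are

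$$\begin{aligned}(1-q)(z_1-1)+z_1-z_2+\tfrac\lambda\omega z_1&=0,\\2z_j-z_{j-1}-z_{j+1}+\tfrac\lambda\omega z_j&=0\qquad(1<j<k),\\(2-q)z_k-z_{k-1}+\tfrac\lambda\omega z_k&=0 .\end{aligned}$$

Since $\lambda/\omega=q+q^{-1}-2$, they hold for $z_j=q^j/(1+q)$. For $0\le r\le k$ we then have $\sum_{j>r}z_j^2=B^2(q^{2r}-q^{2k})$. Taking $r=0$ and $r=t$ gives the two norm bounds.

Finally, $\nabla Q(0)=-\omega(1-q)b_1$. As $Q$ is quadratic,

$$Q(0)-Q(x_Q)=-\tfrac12\langle\nabla Q(0),x_Q\rangle=\frac{\omega q(1-q)}{2(1+q)}=\frac\lambda2(1+q)^2B^2\le2\lambda B^2 .$$

This completes the proof. ∎

### B.2 Proof of Lemma 5

Let $a_j=\nabla\ell_j$. We use the elementary bounds

$$\|a_j\|\le\sqrt2,\qquad|\ell_j|\le\sqrt2\rho,\qquad\sum_ja_ja_j^\top\preceq4I,\qquad\|\nabla\rho\|\le1,\qquad\|\nabla^2\rho\|\le1/\rho .$$

The function $h_j$ has a locally Lipschitz gradient. Where $r:=|\ell_j|-\gamma\rho\le0$, this gradient vanishes. Where $r>0$, writing $\sigma=\operatorname{sign}\ell_j$, we have

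$$\nabla h_j=r(\sigma a_j-\gamma\nabla\rho),\qquad\nabla^2h_j=(\sigma a_j-\gamma\nabla\rho)(\sigma a_j-\gamma\nabla\rho)^\top-\gamma r\nabla^2\rho .$$

In that region $\|\nabla^2h_j-a_ja_j^\top\|\le6\gamma$.

Take $\gamma$ so small that $6\gamma n\omega(k+1)\le\lambda/2$. Integrating along the segment from $y$ to $x$ gives

$$\nabla f_i(x)-\nabla f_i(y)=(\lambda I+Z_i)(x-y)+n\omega W_i,\qquad W_i=\sum_{j:\,i_j=i}c_j\langle a_j,x-y\rangle a_j,$$

with $\|Z_i\|\le\lambda/2$ and $c_j\in[0,1]$. Taking the inner product with $x-y$ shows that $f_i$ is $\lambda/2$-strongly convex. Moreover,

$$\sum_i\|W_i\|^2\le4\sum_j\langle a_j,x-y\rangle^2\le16\|x-y\|^2 .$$

So each $f_i$ is $(\frac32\lambda+4n\omega)$-smooth, and the family is $(\frac32\lambda+4\sqrt n\,\omega)$-average smooth. In Case $(p)$ the relevant constant is $\frac32\lambda+4N\omega\le L$.

The formulas above also give, at every point,

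$$\|\nabla h_j-\ell_ja_j\|\le3\gamma\rho,\qquad0\le\tfrac12\ell_j^2-h_j\le2\gamma\rho^2 .$$

Hence $\|\nabla F(x_Q)\|\le3\gamma\omega(k+1)\sqrt{1+B^2}$, and strong convexity yields $\|x^*-x_Q\|=o(1)$. Finally,

$$F(0)-F(x^*)\le Q(0)-Q(x^*)+2\gamma\omega(k+1)\rho(x^*)^2\le2\lambda B^2+o(1).$$

None of these estimates depends on $d$, $(b_j)$ or $(i_j)$. ∎

### B.3 Proof of Lemma 6

Choose $b_1,\dots,b_k$ as a uniformly random orthonormal frame. Fix two disjoint sets of $n'=\lfloor n/2\rfloor\ge n/3$ indices. Draw the $i_j$ independently and uniformly, from the first set for odd $j$ and from the second set for even $j$.

We run the algorithm against an auxiliary oracle with a counter $r$, initially $0$. On a query $(i,x)$, this oracle first increases $r$ by one if $i=i_{r+1}$. It then returns the value and gradient of

$$\frac\lambda2\|x\|^2+n\omega\sum_{j\le r:\,i_j=i}h_j(x).$$

Consecutive indices $i_j$ are distinct, so $i\ne i_{r+1}$ always holds after the update.

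*The counter grows slowly.* Fix the frame and the algorithm's random bits, and put $m=t+1>100T/n$. If the times of the first $m$ increases are specified, then $i_1,\dots,i_m$ are determined inductively as the indices queried at those times. Hence the counter reaches $m$ with probability at most

$$\binom Tm(n')^{-m}\le\Big(\frac{3eT}{mn}\Big)^m\le\frac{3e}{100}<0.1 .$$

*Unrevealed directions are nearly orthogonal to the queries.* Fix a query number and a value $r$. Consider the event that the counter equals $r$ after that query. This event, and on it the query point $x$, are determined by the random bits, the indices and $b_1,\dots,b_r$.

Conditionally on these, each $b_j$ with $j>r$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Chebyshev's inequality gives

$$\Pr\big(|\langle b_j,x\rangle|>\gamma\|x\|/2\big)\le\frac4{\gamma^2(d-k)} .$$

The same holds for the output and the final value of the counter. For $d$ large enough, a union bound over at most $(T+1)k$ pairs shows that any such violation occurs with total probability at most $0.1$.

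*The two oracles agree.* Suppose there is no violation, and consider a query $(i,x)$ with updated counter $r$. For every $j\ge r+2$ we have $|\ell_j(x)|\le\gamma\|x\|<\gamma\rho(x)$, so $h_j$ and its gradient vanish at $x$. The term $h_{r+1}$ does not belong to $f_i$. The auxiliary answer is therefore the true answer. By induction, the two runs coincide.

Thus the conclusion of the lemma holds with probability at least $0.8$ over the instance and the random bits. By averaging, it holds with probability at least $3/4$ for some fixed instance. ∎
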